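# Sparseness vs Estimating Conditional Probabilities: The Minimax Trade-off and the Price of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Training points that are not support vectors can be deleted without changing the output of an SVM. Bartlett and Tewari showed that kernel classifiers with a fixed convex loss lose this sparseness wherever their decision values identify the conditional probability of the label. We determine the trade-off between sparseness and accuracy for all learning algorithms, and show that the conflict is caused by convexity. Suppose that the conditional probability has smoothness $\beta$ in dimension $d$. A method based on convex loss minimization needs order $n$ support vectors to estimate it at the optimal rate, although such a method can classify optimally with polynomially fewer under a margin condition. Without convexity, order $n^{(\beta+d)/(2\beta+d)}$ support vectors are necessary and sufficient, and they can be found in nearly linear time. We obtain the minimax rates for every budget of support vectors, with no logarithmic gaps. For Sobolev classes we also find the exact efficiency of the best convex method that keeps a given fraction of the data.

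**Keywords:** support vectors, sparseness, estimating conditional probabilities, stable sample compression, minimax rates

## 1. Introduction

In binary classification we observe a sample $T$ of $n$ independent pairs $(x_i,y_i)$ from a distribution $P$ on $\mathcal X\times\{\pm1\}$. We may want only to predict labels, or we may want to estimate the conditional probability $\eta(x)=P(Y=+1\mid X=x)$. A kernel classifier approaches both tasks by solving

$$f_T=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\phi(y_if(x_i)), \tag{1}$$

where $H$ is a reproducing kernel Hilbert space and $\phi$ is a convex loss. If $\phi$ has a flat part, the solution is determined by a subset of the data, the support vectors. Deleting any of the other terms from (1) leaves $f_T$ unchanged. This property underlies leave-one-out and compression bounds, and it allows data to be removed without retraining.

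Steinwart (2003, 2004) showed that on noisy problems the number of support vectors of (1) grows linearly in $n$. Bartlett and Tewari (2007) related this growth to probability estimation. If the limiting value of $f_T(x)$ identifies $\eta(x)$ on an interval, then asymptotically all points with $\eta(x_i)$ in that interval are support vectors. They asked whether estimating probabilities always costs sparseness and what the exact trade-off is, and they answered these questions for a family of losses in (1).

The questions make sense for any learning algorithm. Could another penalty, a loss that varies with $x$ and $n$, or randomization avoid the conflict? Could an algorithm that minimizes no convex objective at all? Consistency is too weak a criterion here, since an algorithm that ignores all but $\sqrt n$ random points can be consistent. We therefore ask how accurate an algorithm can be if it may read all $n$ points but may have only $k$ support vectors.

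We answer this for all $n$ and $k$. Let $\beta$ be the smoothness of $\eta$ and $\alpha$ the margin exponent, with $\beta\le1$ and $\alpha\beta\le1$ in the case of classification. The number of support vectors that is necessary and sufficient for the unconstrained minimax rate has the following order.

| | estimating $\eta$ | classification |
|---|---|---|
| convex methods | $n$ | $n^{(2\beta+d-\alpha\beta)/(2\beta+d)}$ |
| all algorithms | $n^{(\beta+d)/(2\beta+d)}$ | $n^{(\beta+d-\alpha\beta)/(2\beta+d)}$ |

The first row shows that the conflict persists for every convex method. The second shows that it is not inherent in the problem. For very smooth $\eta$, little more than $\sqrt n$ support vectors give the accuracy of the whole sample.

We also obtain sharp constants. On Sobolev classes with uniform marginal and $\eta$ close to a value $\eta_0$, the best convex method with $sn$ support vectors is asymptotically as accurate as the best estimator based on $\mathrm{eff}(s,\eta_0)\,n$ observations, where

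$$\mathrm{eff}(s,\eta_0)=\min\Big\{s\,\frac{1-\mu}{\mu},\ 1-(1-s)\frac{\mu}{1-\mu}\Big\},\qquad \mu=\min\{\eta_0,1-\eta_0\}. \tag{2}$$

This equals 1 only when $s=1$. A non-convex algorithm has efficiency 1 with a polynomially small fraction of support vectors.

## 2. Notation and Known Results

Let $\mathcal X=[0,1]^d$. The class $\mathcal P(\beta)$ consists of the distributions whose marginal $P_X$ has a density between $1/M$ and $M$ and whose $\eta$ has $\beta$-Hölder norm at most $M$ (for $\beta=1$, the Lipschitz norm). The class $\mathcal P(\beta,\alpha)$ consists of those that also satisfy the margin condition

$$P_X(|2\eta-1|\le t)\le Mt^\alpha\quad\text{for all }t>0. \tag{3}$$

The constant $M$ is fixed and sufficiently large in terms of $d,\alpha,\beta$. We write $c,C$ for positive constants that depend only on the parameters of the class, $\asymp$ for equality up to such constants, and $\sim$ when a ratio tends to 1.

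Algorithms may be randomized. They have a random seed, and each training point carries an independent uniform mark $\xi_i\in[0,1]$, which serves as its supply of random bits and can be thought of as a hash of $x_i$. Deleting a point does not alter the seed or the other marks. We write $z=(x,y,\xi)$ and use $P$ also for the law of $z$. Algorithms may depend on $n$, $k$ and the class, and all maps are assumed measurable.

A *sparse rule* assigns to each sample $T$ of at most $n$ points an output $A(T)$ and a set of *support vectors* $S(T)\subseteq T$ such that

$$A(T')=A(T)\quad\text{whenever}\quad S(T)\subseteq T'\subseteq T. \tag{4}$$

Every algorithm qualifies if we take $S(T)=T$, so the only restriction will be on the size of $S(T)$. Suppose an algorithm sees the data only through calls to sparse rules, each call chosen on the basis of earlier answers. By induction on the calls, it is a sparse rule whose support vectors are those of the calls it makes.

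A *convex method* computes

$$w_T=\arg\min_{w\in\mathcal W}\ \Omega(w)+\sum_{z\in T}\ell(w,z). \tag{5}$$

Here $\mathcal W$ is a convex subset of a normed space, $\Omega$ and $\ell(\cdot,z)$ are arbitrary real convex functions, possibly depending on the seed, and the minimizer is unique for every sample of at most $n$ points. Call $z$ *idle* at $w$ if $\ell(\cdot,z)$ is constant on a neighborhood of $w$ in $\mathcal W$. Let $B(T)$ be the set of all points idle at $w_T$. The support vectors are $S(T)=T\setminus B(T)$, and the output is any function of $S(T)$ and the seed. By Lemma 1 below, this includes every function of $w_T$.

For (1) with the hinge loss, the support vectors are the points with $y_if_T(x_i)\le1$. With a Gaussian kernel these are almost surely the points with non-zero dual coefficient. Indeed, a point with margin 1 and coefficient zero would lie on a Lebesgue-null level set of the solution computed without it.

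We use the index $\rho=1$ for the class of all sparse rules and $\rho=2$ for the class of convex methods. Define

$$\mathcal E_\rho(n,k)=\inf\sup_{P\in\mathcal P(\beta)}\mathbb E\int(A(T)-\eta)^2\,dP_X,$$

$$\mathcal C_\rho(n,k)=\inf\sup_{P\in\mathcal P(\beta,\alpha)}\mathbb E\,[R_P(A(T))-R_P],$$

where $R_P(\cdot)$ is the misclassification risk and $R_P$ is the Bayes risk. Each infimum is over the rules of class $\rho$ that satisfy $\mathbb E|S(T)|\le k$ for every $P$ in the supremum.

Without a budget, the rates are $n^{-2\beta/(2\beta+d)}$ (Stone, 1982) and $n^{-\beta(1+\alpha)/(2\beta+d)}$ (Audibert and Tsybakov, 2007). Accurate predictors with short kernel expansions are known (Cotter et al., 2013; Rudi et al., 2015), but their coefficients depend on points outside the expansion, so they do not provide (4).

Property (4) defines stable sample compression. It has been used to bound the risk from above in terms of $|S|$ (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). Those bounds do not say how large $S$ must be for a given accuracy. The additional structure of convex methods is related to the non-associativity condition of Campi and Garatti (2023). Lemma 1 below is a fixed-sample version of the Markov property of Poisson hulls (Last and Molchanov, 2022), and related identities appear in Calafiore (2026).

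Two of our exponents occur in other problems. The convex classification exponent is that of active learning, from which we borrow the refinement of uncertain cells (Minsker, 2012; Locatelli et al., 2017). The exponent $\beta/(\beta+d)$ occurs in private estimation, where couplings like the one in Theorem 2 are used (Barber and Duchi, 2014; Acharya et al., 2021). The benefit of keeping the rarer label, visible in (2), is familiar from case-control sampling (Fithian and Hastie, 2014).

## 3. Preliminary Results

We first describe what the support vectors of a convex method reveal about the other points. Write $S=S(T)$, $B=B(T)$ and $m=n-|S|$. Let $\mathcal G$ be the $\sigma$-field generated by the seed, the support vectors and their indices. We use the convention $0/0=0$.

**Lemma 1** *For a convex method the following statements hold.*

1. *If $R\subseteq B(T)$ or $R\subseteq B(T\cup R)$, and $|T\cup R|\le n$, then $w_T=w_{T\cup R}$. In particular $w_T=w_{S(T)}$, and (4) holds.*
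2. *Given $\mathcal G$, the $m$ remaining points are independent with law $P(\cdot\mid B)$.*
3. *$\mathbb E[m/P(B)]\le n$, and $\mathbb E[mP(Q\setminus B)/P(B)]\le\mathbb E|S\cap Q|$ for every measurable set $Q$.*

**Proof** (Part 1) If all points of $R$ are idle at $w$, the objectives for $T$ and $T\cup R$ differ by a constant near $w$. So $w$ is a local minimizer of one exactly when it is a local minimizer of the other. By convexity, local minimizers are global.

(Part 2) Fix the seed and an index set $V$, and let $T_V$ be the corresponding subsample. By Part 1, the support vectors have index set $V$ exactly when $T_V\cap B(T_V)=\emptyset$ and all other points lie in $B(T_V)$. Given $T_V$, this is a product event, which proves the claim. It also shows that the law of $(V,T_V)$ has density

$$I_{(T_V\cap B(T_V)=\emptyset)}\,P(B(T_V))^{n-|V|} \tag{6}$$

with respect to $P^{|V|}$.

(Part 3) Let $B_i=B(T\setminus\{z_i\})$, which is independent of $z_i$. By Part 1, $z_i\in B$ if and only if $z_i\in B_i$, and then $B=B_i$. Hence, for any $F\ge0$,

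$$\mathbb E\frac{mF(B)}{P(B)}=\sum_i\mathbb E\frac{I_{(z_i\in B_i)}F(B_i)}{P(B_i)}\le\sum_i\mathbb EF(B_i).$$

For $F=1$ the right side is $n$. For $F(B)=P(Q\setminus B)$ it is $\sum_i\Pr(z_i\in Q\setminus B_i)=\mathbb E|S\cap Q|$. ■

The next theorem bounds the ability of a rule to detect a local change in the distribution.

**Theorem 2** *Let $P$ and $P'$ agree outside a set $Q$, and let $dP'/dP$ and $dP/dP'$ lie in $[1-\varepsilon,1+\varepsilon]$, where $\varepsilon\le1/2$. Let $k_Q$ and $k_Q'$ be the expectations of $|S\cap Q|$ under $P$ and $P'$. The total variation distance between the two laws of the output is at most*

1. *$\varepsilon(k_Q+k_Q')$ for any sparse rule,*
2. *$\varepsilon\sqrt{k_Q}$ for a convex method.*

**Proof** (Part 1) Draw the pairs $(z_i,z_i')$ independently from a maximal coupling of $P$ and $P'$, and use a common seed. Let $T_0$ consist of the points with $z_i=z_i'$. Given $T$ and the seed, the point $z_i$ is missing from $T_0$ with probability at most $\varepsilon I_{(z_i\in Q)}$. So $\Pr(S(T)\not\subseteq T_0)\le\varepsilon k_Q$, and likewise $\Pr(S(T')\not\subseteq T_0)\le\varepsilon k_Q'$. Outside these two events, (4) gives $A(T)=A(T_0)=A(T')$.

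(Part 2) Write $dP'/dP=1+u$, and let $\bar u$ be the mean of $u$ under $P(\cdot\mid B)$. By (6), the likelihood ratio on $\mathcal G$ is $(1+\bar u)^m\prod_{z\in S}(1+u(z))$. By Lemma 1,

$$\mathbb E\Big[\sum_{i=1}^nu(z_i)\,\Big|\,\mathcal G\Big]=\sum_{z\in S}u(z)+m\bar u, \tag{7}$$

and this has mean zero. Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, the Kullback–Leibler divergence on $\mathcal G$ is at most $\mathbb E[\sum_{z\in S}u(z)^2+m\bar u^2]$.

We have $|\bar u|\le\varepsilon$. Because $\int u\,dP=0$, we also have $|\bar u|\le\varepsilon P(Q\setminus B)/P(B)$. Multiplying these bounds and using Lemma 1, Part 3, we find that the divergence is at most $2\varepsilon^2k_Q$. Pinsker's inequality finishes the proof. ■

A convex method therefore needs order $\varepsilon^{-2}$ support vectors to detect a relative change $\varepsilon$. The bound for general rules is only $\varepsilon^{-1}$. We now show that this smaller number suffices to evaluate any sum over the data.

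The idea is that the number of groups of $k$ points grows like the $k$th power of the number of points, so it responds to a relative change of $1/k$. This idea is behind the random disjunctive formulas of Talagrand (1996) and O'Donnell and Wimmer (2007), which have exponential size. We obtain an efficient version by repeated squaring in a layered random network, in the spirit of Valiant (1984) and Hoory et al. (2006). The inputs are minima of exponential variables, as in Cohen (1997). Keeping only a small proportion of the gates on makes the total loss over all layers a constant factor.

**Theorem 3** *Let $g(x,y)\ge0$, $\varepsilon\in(0,1]$ and $r\ge1$. There is a sparse rule that never has more than $Cr/\varepsilon$ support vectors and whose output $\hat G$ satisfies, for every fixed sample,*

$$\Pr(|\hat G-G|>\varepsilon G)\le e^{-r},\qquad G=\sum_ig(x_i,y_i).$$

*The probability is over the marks and the seed. On $N$ points the expected running time is $O(N+r/\varepsilon^2)$ up to logarithmic factors, counting real operations and random draws at unit cost.*

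**Proof** *Step 1.* We construct the rule. Let $L$ be the least integer with $\delta:=2^{-L}\le\varepsilon/4$. For a large constant $C$, put

$$a=\frac1{40L},\qquad q=1-e^{-a},\qquad W=\lceil CrL^4/\delta^2\rceil,\qquad b=\lceil Cr/q\rceil .$$

The network has layers $0,\dots,L$ of $W$ gates each, and one output gate. Gates switch on as a time parameter increases from zero.

- Using its mark, point $i$ emits a Poisson stream of signals at rate $Wg(x_i,y_i)$. Each signal goes to a uniformly chosen gate of layer 0. Such a gate is on once it has received a signal.
- Using the seed, each gate of layer $l\ge1$ is given a Poisson$(a/q^2)$ number of pairs of gates of layer $l-1$, with all choices independent and uniform. It is on when both members of one of its pairs are on.
- The output gate is given $b$ independent uniform gates of layer $L$. It is on when at least $qb$ of them, counted with multiplicity, are on.

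Let $\tau$ be the time at which the output gate switches on, and return $\hat G=a/\tau$. If $\tau=\infty$, return 0 with no support vectors. This always happens when $G=0$.

*Step 2.* We check sparseness. By induction on $l$, a gate of layer $l$ that is on at time $\tau$ has a set of at most $2^l$ points that alone switch it on by time $\tau$. Let $S$ be the union of such sets for $\lceil qb\rceil$ inputs of the output gate that are on. Then $|S|\le\lceil qb\rceil2^L=O(r/\varepsilon)$. Deleting points can only delay a gate, and deleting points outside $S$ does not delay the output. This proves (4).

*Step 3.* We check accuracy when $G>0$. Define $\Psi$ by $qe^{\Psi(v)}=1-\exp(-ae^v)$. Then $\Psi$ is increasing, $\Psi(0)=0$, and for $|v|\le2$,

$$\Psi'(v)=\frac{ae^v}{\exp(ae^v)-1}\ge1-\frac{ae^v}2\ge\kappa:=1-\frac1{10L}. \tag{8}$$

At time $(a/G)e^v$, the gates of layer 0 are on independently with probability $qe^{\Psi(v)}$. If at a fixed time a fraction $qe^v$ of some layer is on, the gates of the next layer are conditionally independent and are on with probability $qe^{\Psi(2v)}$.

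Put $v_l=(2\kappa^2)^l\delta$. Then $\delta\le v_l\le1$ for $l\le L$, and $v_L=\kappa^{2L}\ge4/5$. Consider the time $t_+=(a/G)e^{2\delta}$, and call layer $l$ good if a fraction at least $qe^{v_l}$ of it is on. If $l=0$, or if layer $l-1$ is good, (8) shows that each gate of layer $l$ is on with probability at least $qe^{v_l/\kappa}$. Since $v_l/\kappa-v_l\ge\delta/(10L)$, Chernoff's bound shows that layer $l$ then fails to be good with probability at most $\exp(-cWq\delta^2/L^2)$. If layer $L$ is good, the output is off with probability at most $e^{-cqb}$.

As $q\asymp1/L$, these failure probabilities sum to at most $e^{-r}/2$ when $C$ is large. Thus $\Pr(\tau>t_+)\le e^{-r}/2$.

At time $t_-=(a/G)e^{-2\delta}$, call layer $l$ good if a fraction at most $qe^{-v_l}$ of it is on. The conditional probabilities are now at most $qe^{-v_l/\kappa}$, and the same bounds for upper tails give $\Pr(\tau\le t_-)\le e^{-r}/2$. When $t_-<\tau\le t_+$, we have $|\hat G/G-1|\le e^{2\delta}-1\le\varepsilon$.

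*Step 4.* We bound the running time. Merge the streams with a priority queue until every gate of layer 0 has been hit. This takes $O(W\log W)$ signals in expectation. The other switching times, and the set $S$, are found by passing through the network, which has $O(WL^2)$ wires in expectation. ■

**Corollary 4** *For $\varepsilon\in(0,1]$ there is a sparse rule with at most $C/\varepsilon$ support vectors whose output satisfies $\mathbb E(\tilde G-\min\{G,1\})^2\le C\varepsilon^2$ for every fixed sample. Its expected running time is $O(N+\varepsilon^{-2})$ up to logarithmic factors.*

**Proof** Let $G'=\min\{G,1\}$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. For $j=1,\dots,J$, apply Theorem 3 with accuracy $2^{-j}$ and $r=3(J-j+1)$, and truncate the answer at 1 to get $G_j$. A successful call has $|G_j-G'|\le2^{-j}$. Set $\tilde G_0=0$, and let $\tilde G_j$ be the point nearest to $G_j$ within distance $3\cdot2^{-j}$ of $\tilde G_{j-1}$. Return $\tilde G_J$.

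If the first $j$ calls succeed, then by induction $|\tilde G_j-G'|\le2^{-j}$, and the final error is at most $4\cdot2^{-j}$. Splitting according to the first failure bounds the mean squared error by

$$16\cdot4^{-J}+\sum_{j=1}^J64\cdot4^{-j}e^{-3(J-j+1)}\le C4^{-J}.$$

The number of support vectors is at most $C\sum_j(J-j+1)2^j\le C2^J$. ■

## 4. The Trade-off Between Sparseness and Accuracy

### 4.1 Minimax Rates and Their Proof

**Theorem 5** *Let $\rho\in\{1,2\}$ and $1\le k\le n$. For every $\beta>0$,*

$$\mathcal E_\rho(n,k)\asymp\max\Big\{n^{-\frac{2\beta}{2\beta+d}},\ k^{-\frac{2\beta}{\rho\beta+d}}\Big\}.$$

*For $0<\beta\le1$ and $0\le\alpha\le1/\beta$,*

$$\mathcal C_\rho(n,k)\asymp\max\Big\{n^{-\frac{\beta(1+\alpha)}{2\beta+d}},\ k^{-\frac{\beta(1+\alpha)}{\rho\beta+d-\alpha\beta}}\Big\}.$$

*For $\rho=1$, both rates are attained in expected time $n(\log n)^{O(1)}$.*

**Proof** Set $\alpha=0$ for the estimation problem, and let

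$$h_*=\max\{n^{-1/(2\beta+d)},\,k^{-1/(\rho\beta+d-\alpha\beta)}\}.$$

The claimed rates are $h_*^{2\beta}$ and $h_*^{\beta(1+\alpha)}$. The first of five steps proves all the lower bounds, and the others give the constructions.

*Step 1.* Let $P_X$ be uniform, and divide $\mathcal X$ into cubes of side $h$, where $1/h$ is an integer. We attach a sign $\sigma_Q$ to each of $\nu$ cubes.

For estimation, use all the cubes. On $Q$, let $\eta_\sigma-1/2$ be $\sigma_Qh^\beta$ times a rescaled copy of a fixed smooth bump supported inside the unit cube. If the bump is small enough, its height is at most $1/10$ and the distributions lie in $\mathcal P(\beta)$.

For classification, use the cubes in the slab where the first coordinate satisfies $x^{(1)}\le w:=h\lceil h^{\alpha\beta-1}\rceil$. Note that $h^{\alpha\beta}\le w\le\min\{1,2h^{\alpha\beta}\}$. Put

$$\eta_\sigma(x)=\frac12+\frac1{10}\begin{cases}\sigma_Q\operatorname{dist}(x,\partial Q)^\beta & x\in Q,\ Q\text{ in the slab},\\ (x^{(1)}-w)^\beta & x^{(1)}>w.\end{cases}$$

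This function is $\beta$-Hölder with a bounded constant. With $t'=(5t)^{1/\beta}$, the assumption $\alpha\beta\le1$ gives

$$P_X(|2\eta_\sigma-1|\le t)\le w\min\{1,2dt'/h\}+\min\{1,t'\}\le(4d+1)(5t)^\alpha .$$

So (3) holds.

In both cases $\nu\asymp h^{\alpha\beta-d}$, and two distributions that differ only in $\sigma_Q$ satisfy the hypothesis of Theorem 2 with $\varepsilon=h^\beta/2$. Let $\overline{\mathrm{TV}}$ be the distance between the corresponding laws of the output, averaged over $\sigma$ and $Q$. Since $\sum_Qk_Q\le k$ for every $\sigma$, Theorem 2 and Jensen's inequality give

$$\overline{\mathrm{TV}}\le2\varepsilon k/\nu\quad(\rho=1),\qquad\overline{\mathrm{TV}}\le\varepsilon\sqrt{k/\nu}\quad(\rho=2).$$

Pinsker's inequality for the whole sample also gives $\overline{\mathrm{TV}}\le\varepsilon\sqrt{nh^d}$. Take $h$ within a factor 2 of a small constant times $h_*$. The bound corresponding to the larger term in $h_*$ then gives $\overline{\mathrm{TV}}\le1/2$.

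We conclude by Assouad's argument. For any output, the losses incurred on $Q$ under the two values of $\sigma_Q$ add up to at least $ch^{2\beta+d}$ for estimation and $ch^{\beta+d}$ for classification. The risk averaged over $\sigma$ is at least $\nu(1-\overline{\mathrm{TV}})/2$ times this quantity. That is of order $h_*^{2\beta}$ and $h_*^{\beta(1+\alpha)}$, respectively.

*Step 2.* We construct the estimators. From now on let $h=2^{-J}\in[C_0h_*,2C_0h_*)$, where $C_0$ is a sufficiently large constant. If $C_0h_*>1$, a constant output with no support vectors attains the rates, so we assume $J\ge0$.

On a cube $Q$ of side $h$, let $\psi(x)$ be the vector of monomials of degree at most $\lfloor\beta\rfloor$ in the coordinates that map $Q$ onto $[0,1]^d$. Define

$$\Gamma=h^{-d}\,\mathbb E[I_{(x\in Q)}\psi\psi^{\top}],\qquad\gamma=h^{-d}\,\mathbb E[I_{(x\in Q,\,y=1)}\psi].$$

Their entries lie in $[0,M]$, and the eigenvalues of $\Gamma$ are at least some $c_0>0$. The piecewise polynomial $\psi^\top\Gamma^{-1}\gamma$ is the $L^2(P_X)$ projection of $\eta$, so it is within $Ch^\beta$ of $\eta$ in that norm.

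Given estimates $\tilde\gamma$ and a symmetric $\tilde\Gamma$, output $\psi^\top\tilde\Gamma^{-1}\tilde\gamma$ on $Q$ if the eigenvalues of $\tilde\Gamma$ are at least $c_0/2$, and output $1/2$ otherwise. In either case the output is within $C(\|\tilde\Gamma-\Gamma\|+\|\tilde\gamma-\gamma\|)$ of the projection. It is therefore enough to estimate each entry with mean squared error $Ch^{2\beta}$.

For $\rho=1$, the empirical version of an entry is a sum of non-negative terms and has variance at most $M/(nh^d)\le Ch^{2\beta}$. Truncating it at $M$ does not increase its error. Apply Corollary 4 with $\varepsilon=h^\beta$ to this sum divided by $M$. In total there are at most $Ch^{-d-\beta}\le k$ support vectors. The running time is $O(n+h^{-d-2\beta})=O(n)$ up to logarithmic factors.

For $\rho=2$, use only the points with $\xi\le k/n$. Any vector sum $\sum_{\xi_i\le k/n}\Phi(z_i)$ is the solution of (5) with

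$$\Omega(w)=\|w\|^2,\qquad\ell(w,z)=-2I_{(\xi\le k/n)}\langle w,\Phi(z)\rangle, \tag{9}$$

and $\mathbb E|S|\le k$. Such a sum gives unbiased estimates of all entries, with variance at most $M/(kh^d)\le Ch^{2\beta}$.

*Step 3.* We describe a classifier, to be implemented in two ways. For $0\le j\le J$, put $\varepsilon_j=2^{-j\beta}$ and $r_j=3(J-j+1)$. For a dyadic cube $Q$ of side $2^{-j}$, which we say has level $j$, put $D_Q=2^{jd}\,\mathbb E[yI_{(x\in Q)}]$. Suppose estimates are defined for all cubes, with

$$\Pr(|\hat D_Q-D_Q|>\varepsilon_j)\le Ce^{-r_j}. \tag{10}$$

Choose thresholds $t_j\in[C_1\varepsilon_j,2C_1\varepsilon_j]$, and start by visiting $\mathcal X$. At a visited cube of level $j$, stop and label the cube $\operatorname{sign}\hat D_Q$ if $|\hat D_Q|>t_j$. Otherwise visit its children, or label it $+1$ if $j=J$.

The number $D_Q$ is an average of $2\eta-1$ over $Q$ times a factor in $[1/M,M]$, and $\eta$ varies by at most $C\varepsilon_j$ on $Q$. So we can fix $C_1\ge1$, and then $C_2\ge1$, such that the following holds whenever $|\hat D_Q-D_Q|\le\varepsilon_j$. A stop gives the Bayes label throughout $Q$, and a stop does occur if $|2\eta(x)-1|>C_2\varepsilon_j$ for some $x\in Q$.

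By a union bound over levels $0,\dots,j$, an $x$ with $|2\eta(x)-1|>C_2\varepsilon_j$ receives its Bayes label at level $j$ or earlier, except with probability $Ce^{-r_j}$. By (3), the set where $C_2\varepsilon_j<|2\eta-1|\le C_2\varepsilon_{j-1}$ has mass at most $C\varepsilon_j^\alpha$. The excess risk is the integral of $|2\eta-1|$ over the wrongly labeled set, so its expectation is at most

$$C\varepsilon_J^{1+\alpha}+C\sum_{j=1}^J\varepsilon_j^{1+\alpha}e^{-r_j}\le Ch^{\beta(1+\alpha)}.$$

Here we used $2^{\beta(1+\alpha)}\le4<e^3$.

In the same way, the visited cubes of level $j$ have expected mass at most $C\varepsilon_j^\alpha+C\sum_{i<j}\varepsilon_i^\alpha e^{-r_i}\le C\varepsilon_j^\alpha$. Each cube has mass at least $2^{-jd}/M$, so their number $\nu_j$ satisfies

$$\mathbb E\nu_j\le C2^{j(d-\alpha\beta)}. \tag{11}$$

*Step 4.* We implement the classifier for $\rho=1$. Let $G_y=2^{jd}n^{-1}|\{i:x_i\in Q,\,y_i=y\}|$. By Bernstein's inequality, $G_y$ is within $\varepsilon_j/4$ of its mean except with probability $2\exp(-cn2^{-j(2\beta+d)})$. For large $C_0$ this is at most $2e^{-r_j}$.

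Evaluate $G_{+1}$ and $G_{-1}$ by Theorem 3, with accuracy $\varepsilon_j/(4M+4)$ and $r=r_j$, and let $\hat D_Q$ be the difference. Then (10) holds. Calls are made only at visited cubes, so (11) gives

$$\mathbb E|S|\le C\sum_{j=0}^Jr_j2^{j(\beta+d-\alpha\beta)}\le Ch^{-(\beta+d-\alpha\beta)}\le k .$$

Up to logarithmic factors, the running time is $O(n+\sum_jr_j2^{j(2\beta+d)})=O(n)$.

*Step 5.* We implement the classifier as a single convex program. At level $j$, use the points with

$$\xi\le\pi_j:=C_3r_j2^{j(2\beta+d)}/n.$$

Let $N_Q$ be the number of these points in $Q$, and let $Y_Q$ be the sum of their labels. Put $\hat D_Q=2^{jd}Y_Q/(n\pi_j)$. For large $C_3$, Bernstein's inequality gives (10). Taking $C_0$ large then ensures $\pi_j\le1$. We can choose $t_j$ so that the stopping condition reads $|Y_Q|>\tau_j$ with $\tau_j\in\{\frac12,\frac32,\dots\}$.

Introduce variables $w_Q^+,w_Q^-\in[0,1]$ for every cube, and let $c_Q(w)$ be the sum of the variables of all strict ancestors of $Q$. Minimize $\sum_{j=0}^J(10n)^{-j}F_j(w)$, where

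$$F_j(w)=\sum_{Q\text{ of level }j}\Big[\tau_j(w_Q^++w_Q^-)+\sum_{i:\,x_i\in Q,\ \xi_i\le\pi_j}\big(1-y_i(w_Q^+-w_Q^-)-3c_Q(w)\big)_+\Big].$$

This has the form (5). Define $w^*$ by setting $w_Q^{*\pm}=1$ if $Q$ is visited and $\pm Y_Q>\tau_j$, and $w_Q^{*\pm}=0$ otherwise. The vector $w^*$ determines the classifier of Step 3. We claim that it is the unique minimizer.

Fix the variables of levels less than $j$ at their values in $w^*$. If $Q$ is visited, then $c_Q=0$, and its bracket is affine in $w_Q^\pm$ with half-integer coefficients $\tau_j\mp Y_Q$. If $Q$ is not visited, then $c_Q=1$ and its hinge terms vanish. In both cases the bracket is minimized at $w_Q^*$ and grows by at least half the $\ell_1$ distance from it.

For general $w$, let $\Delta_j$ be the $\ell_1$ distance between the level $j$ variables of $w$ and $w^*$. Changing the earlier levels alters each of at most $n$ hinge terms by at most $3\sum_{i<j}\Delta_i$. Hence

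$$F_j(w)-F_j(w^*)\ge\tfrac12\Delta_j-3n\sum_{i<j}\Delta_i .$$

Since $\sum_{j>i}(10n)^{-j}\le(10n)^{-i}/(9n)$, the objective at $w$ exceeds that at $w^*$ by at least $\frac16\sum_j(10n)^{-j}\Delta_j$. This proves the claim.

The hinge terms of unvisited cubes vanish in a neighborhood of $w^*$. So $|S|$ is at most the sum of $N_Q$ over visited cubes. Each $N_Q$ is binomial with mean at most $\mu_j=MC_3r_j2^{2j\beta}$, and therefore

$$\mathbb E(N_Q-2\mu_j)_+\le\mathbb Ee^{N_Q-2\mu_j}\le e^{-\mu_j/4}.$$

Together with (11), this gives

$$\mathbb E|S|\le\sum_{j=0}^J\big(2\mu_j\,\mathbb E\nu_j+2^{jd}e^{-\mu_j/4}\big)\le Ch^{-(2\beta+d-\alpha\beta)}\le k .\qquad■$$

Equating the two terms in each rate gives the table in Section 1. Note that the order of $\mathcal E_2(n,k)$ does not depend on $n$. For estimating $\eta$, no convex method improves by more than a constant factor on keeping $k$ random points. The lower bound uses only values of $\eta$ in an arbitrarily short fixed interval around $1/2$. Restricting the task to such an interval therefore does not change the minimax order.

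### 4.2 The Exact Trade-off for a Fixed Fraction of Support Vectors

When $k=sn$, rates do not describe the trade-off and we need constants. Let $(e_j)_{j\in\mathbb Z^d\setminus\{0\}}$ be the real trigonometric system, with $e_j=\sqrt2\cos(2\pi j\cdot x)$ and $e_{-j}=\sqrt2\sin(2\pi j\cdot x)$ for one $j$ from each pair $\pm j$. Fix $\eta_0\in(0,1)$ and $\beta>d/2$, and put $a_j=|j|^\beta$. Consider the distributions with uniform marginal and

$$\eta=\eta_0+\sum_j\theta_je_j,\qquad\sum_ja_j^2\theta_j^2\le M,\qquad\|\eta-\eta_0\|_\infty\le1/\log n. \tag{12}$$

Thus $\eta-\eta_0$ lies in a ball of a periodic Sobolev RKHS. Define $\mathcal S_\rho(n,k)$ in the same way as $\mathcal E_\rho(n,k)$, but for this class.

We use the quantities introduced by Pinsker (1980). For $N\ge1$, choose $\omega$ so that $\sum_ja_j^2v_j=M$, where

$$v_j=\frac{(\omega/a_j-1)_+}N,\qquad c_j=(1-a_j/\omega)_+,\qquad R_0(N)=\frac1N\sum_jc_j .$$

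Riemann sums give $\omega\asymp N^{\beta/(2\beta+d)}$ and $R_0(N)\sim CN^{-2\beta/(2\beta+d)}$. On the ellipsoid in (12), we have $\sum_j(1-c_j)^2\theta_j^2\le M/\omega^2=N^{-1}\sum_jc_j(1-c_j)$. Hence

$$\sum_j(1-c_j)^2\theta_j^2+\frac1N\sum_jc_j^2\le R_0(N). \tag{13}$$

Finally, put $p_{+1}=\eta_0$, $p_{-1}=1-\eta_0$ and

$$\mathcal I(s)=\max\Big\{\sum_y\frac{s_y}{p_y^2}\ :\ 0\le s_y\le p_y,\ s_{+1}+s_{-1}\le s\Big\}.$$

The maximum is attained by filling the rarer class first, which gives $\mathcal I(s)/\mathcal I(1)=\mathrm{eff}(s,\eta_0)$ as in (2).

**Theorem 6** *As $n\to\infty$, the following statements hold.*

1. *For each fixed $s\in(0,1]$, $\ \mathcal S_2(n,sn)\sim R_0(n\mathcal I(s))$.*
2. *If $k\le n$ and $k/n^{(\beta+d)/(2\beta+d)}\to\infty$, then $\mathcal S_1(n,k)\sim R_0(n\mathcal I(1))$. The case $k=n$ is the minimax risk of unrestricted estimators.*

**Proof** *Step 1.* We prove the upper bound in Part 1. Let $N=n\mathcal I(s)$, and let $(s_y)$ attain $\mathcal I(s)$. Keep the points with $\xi\le s_y/p_y$, and put

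$$\hat\theta_j=\frac1N\sum_{i\text{ kept}}\frac{y_ie_j(x_i)}{p_{y_i}}$$

for the finitely many $j$ with $c_j>0$. As in (9), this is a convex method with $\mathbb E|S|\le sn$. Each $\hat\theta_j$ is unbiased, with variance at most $(1+o(1))/N$ uniformly in $j$ and $\eta$. By (13), the estimator $\eta_0+\sum_jc_j\hat\theta_je_j$ has risk at most $(1+o(1))R_0(N)$.

*Step 2.* We prove the upper bound in Part 2. Let $N=n\mathcal I(1)=n/(\eta_0(1-\eta_0))$. Take a grid whose side $h$ is a large constant times $k^{-1/(\beta+d)}$. Let $(\varphi_l)$ be an orthonormal basis of the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on this grid, and put

$$\hat F=\frac1n\sum_l\sum_i(I_{(y_i=1)}-\eta_0)\varphi_l(x_i)\,\varphi_l .$$

Its mean is the projection of $\eta-\eta_0$. By polynomial approximation in Sobolev spaces (Dupont and Scott, 1980), this is within $Ch^\beta$ of $\eta-\eta_0$ in $L^2$. Projection does not increase the norm of $e_j$, so $\langle\hat F,e_j\rangle$ has variance at most $(1+o(1))/N$.

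On each cube, $\hat F$ is a fixed linear function of the empirical versions of $\Gamma$ and $\gamma$ from the proof of Theorem 5. Their entries are all at most 2, except with probability $h^{-d}e^{-cnh^d}$, which is smaller than any power of $1/n$. They never exceed $h^{-d}$. Apply Corollary 4 with $\varepsilon=h^\beta$ to half of each entry. We obtain $\tilde F$ with $\mathbb E\|\tilde F-\hat F\|_2^2\le Ch^{2\beta}$, using at most $Ch^{-d-\beta}\le k$ support vectors.

Since $0\le c_j\le1$, (13) and the triangle inequality show that $\eta_0+\sum_jc_j\langle\tilde F,e_j\rangle e_j$ has root mean squared error at most $(1+o(1))\sqrt{R_0(N)}+Ch^\beta$. The assumption on $k$ makes the last term negligible.

*Step 3.* For the lower bounds we follow the van Trees approach to Pinsker's theorem (Belitser and Levit, 1995; Gill and Levit, 1995), and first choose a prior. Let $N=n\mathcal I(s)$ and fix $\delta\in(0,1/4)$. Let $\zeta_j$ be independent with a smooth, compactly supported density that has mean 0, variance 1 and Fisher information at most $1+\delta$. A smoothly truncated and rescaled normal density will do. Put $\theta_j=\sqrt{(1-\delta)v_j}\,\zeta_j$. From here on, sums run over the $j$ with $v_j>0$.

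Splitting at $|j|=K$ and applying the Cauchy–Schwarz inequality to the tail gives

$$\sum_j\sqrt{v_j}\le CK^d\sqrt{\omega/N}+CK^{d/2-\beta}.$$

Taking $K$ to be a small power of $n$ shows that, for large $n$, the last condition in (12) holds on the whole support of the prior.

Since $a_j^2v_j\le\omega^2/N\asymp n^{-d/(2\beta+d)}$, Hoeffding's inequality shows that the ellipsoid condition fails with probability smaller than any power of $1/n$. We may clip the output to $[0,1]$, and $|S|\le n$ always. So under the prior $\mathbb E|S|\le sn+o(1)$, and the Bayes risk exceeds the maximal risk over (12) by at most $o(1/n)$.

*Step 4.* We bound the information in the support vectors. The score for $\theta_j$ is $u_j(z)=ye_j(x)/P_\theta(y\mid x)$. Let $U_j=\mathbb E_\theta[\sum_iu_j(z_i)\mid\mathcal G]$, which is given by (7). By Lemma 1, Part 2, and the law of total variance,

$$\mathbb E_\theta U_j^2=n\int u_j^2\,dP_\theta-\mathbb E_\theta\big[m\operatorname{Var}(u_j\mid B)\big]=\mathbb E_\theta\Big[\sum_{z\in S}u_j(z)^2+m\bar u_j^2\Big]. \tag{14}$$

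Put $b_j=c_j/N=1/(N+1/v_j)$. Since $b_j=b_{-j}$ and $e_j^2+e_{-j}^2=2$, we have, uniformly in $z$ and $\theta$,

$$\sum_jb_j^2u_j(z)^2=(1+o(1))\,p_y^{-2}\sum_jb_j^2 .$$

The expected number of support vectors with label $y$ is at most $np_y$. By the definition of $\mathcal I(s)$, it follows that $\mathbb E\sum_{z\in S}p_y^{-2}\le(1+o(1))N$.

The Gram matrix of the $u_j$ in $L^2(P_\theta)$ has norm at most $\sup_x1/(\eta(1-\eta))\le C$. As $\bar u_j$ is the inner product of $u_j$ with $I_B/P_\theta(B)$, we get $\sum_j\bar u_j^2\le C/P_\theta(B)$. Lemma 1, Part 3, then gives $\sum_j\mathbb E[m\bar u_j^2]\le Cn$. Using $b_j\le1/N$ in (14), we conclude that

$$\sum_jb_j^2\,\mathbb EU_j^2\le(1+o(1))N\sum_jb_j^2+C/n. \tag{15}$$

*Step 5.* Let $\hat\theta_j$ be the coefficients of the output, and let $\pi$ be the prior density. Since $\hat\theta_j$ is bounded and $\mathcal G$-measurable, $\partial_j\mathbb E_\theta\hat\theta_j=\mathbb E_\theta[\hat\theta_jU_j]$. Also $\mathbb E_\theta U_j=0$. Integration by parts therefore gives

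$$\mathbb E\big[(\hat\theta_j-\theta_j)(U_j+\partial_j\log\pi)\big]=1.$$

Expanding the square of $\hat\theta_j-\theta_j-b_j(U_j+\partial_j\log\pi)$, we obtain

$$\mathbb E(\hat\theta_j-\theta_j)^2\ge2b_j-b_j^2\Big(\mathbb EU_j^2+\frac{1+\delta}{(1-\delta)v_j}\Big).$$

Now sum over $j$, using (15) and $b_j^2(N+1/v_j)=b_j$. The Bayes risk is at least

$$\Big(2-\frac{1+\delta}{1-\delta}-o(1)\Big)R_0(N)-\frac Cn .$$

Since $nR_0(N)\to\infty$, letting $\delta\to0$ proves the lower bound in Part 1.

For an arbitrary estimator, Steps 3 to 5 apply with $s=1$, $S=T$ and $B=\emptyset$. This gives the lower bound in Part 2. ■

## 5. Conclusion

Resolving a probability to accuracy $\varepsilon$ in a region costs a convex method order $\varepsilon^{-2}$ support vectors there, whatever its loss, penalty or decoding. Classification needs fine resolution only near the decision boundary, while probability estimation needs it everywhere. This gives a form of the conflict found by Bartlett and Tewari (2007) that holds for all convex methods. For general algorithms the cost is order $\varepsilon^{-1}$. As a result, a polynomially small fraction of support vectors is compatible with optimal probability estimation, even at the level of the minimax constant.

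Some questions remain. Our constructions use random marks and knowledge of the smoothness, and we have not treated deterministic or adaptive rules. The classification rates are proved only for $\beta\le1$. We also do not know the exact constant for general rules when $k$ is of order $n^{(\beta+d)/(2\beta+d)}$, where the errors due to sampling and to sparseness are comparable.
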